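\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,scale=0.82]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand\T{\mathrm{T}}
\newcommand\ee{\mathrm{e}}
\newcommand\D{\mathscr{D}}
\newcommand\wtd{\widetilde}
\newcommand\what{\widehat}
\newcommand\shP{\#\mathrm{P}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Doubling iterates of stochastic algebraic Riccati equations:\\ an algorithm subexponential in the precision\\ and a matching conditional lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The doubling iteration of Guo and Liang for stochastic algebraic Riccati equations reaches the $2^k$-th fixed point iterate $H_k\in\mathbb R^{n\times n}$ in $k$ steps, but it passes through matrices whose order is doubly exponential in $k$. We ask what $H_k$ itself costs. For rational coefficients, a positive semi-definite state weight and a positive definite input weight, we compute $H_k$ to relative accuracy $2^{-p}$ in time $2^{O(\sqrt{p\log(n+1)})}$ times a polynomial in the input size, $k$ and $\log(2+\|H_k\|)$. Under the exponential time hypothesis, this exponent is optimal up to a constant factor, already for mean-square stable systems with one noise and one input. The dependence on $p$ is polynomial for each fixed $n$, and it can be made polynomial uniformly in $n$ if and only if $\mathrm{FP}=\shP$.
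\end{abstract}

\section{Introduction}

Linear-quadratic control of a system driven by $r-1$ multiplicative noises leads to the stochastic discrete-time algebraic Riccati equation (SDARE)
\begin{equation}\label{eq:sdare}
X=\D(X):=Q+\sum_{i=0}^{r-1}A_i^{\T}XA_i-\Big(\sum_{i=0}^{r-1}A_i^{\T}XB_i\Big)\Big(R+\sum_{i=0}^{r-1}B_i^{\T}XB_i\Big)^{-1}\Big(\sum_{i=0}^{r-1}B_i^{\T}XA_i\Big)
\end{equation}
and to its continuous-time counterpart (SCARE). The fixed point iterate $X_t=\D^t(0)$ is the matrix of the optimal cost over $t$ steps. In the deterministic case $r=1$, the doubling algorithm \cite{anderson} produces $H_k=X_{2^k}$ with $O(kn^3)$ arithmetic operations, so a long horizon costs only its logarithm.

Guo and Liang \cite{GL} discovered that the doubling formulae remain true for every $r$ if products are read as left semi-tensor products. They also pointed out the price: the auxiliary matrices have $r^{2^k}n$ rows. Later algorithms avoid this iteration. They use deterministic doubling as an inner solver \cite{HKLL}, or low-rank updates \cite{GL2}. Like Newton's method \cite{DH} and the linear matrix inequality method \cite{RZ}, they aim at the limit of $X_t$. For $H_k$ itself we know of nothing in the literature that improves on running the fixed point iteration, which may take $2^k$ steps. For Markov decision processes, finding an optimal action for a horizon written in binary is EXPTIME-complete \cite{BKNPS}.

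This leaves a natural question. How much of the growth is caused by the formulae, and how much belongs to the small matrix $H_k$?

A degree count shows that an exact $H_k$ can need $2^k-1$ arithmetic operations (Theorem~\ref{thm:exact}), so the question is one of approximation. Let the coefficients be rational with $Q\succeq0$ and $R\succ0$. We show that $p$ bits of $H_k$ can be computed in time
\[
2^{O(\sqrt{p\log(n+1)})},
\]
up to a factor polynomial in the input size, $k$ and $\log(2+\|H_k\|)$ (Theorem~\ref{thm:upper}). Thus the horizon again enters only through its logarithm. The unusual dependence on $p$ is intrinsic if the exponential time hypothesis holds: only the constant in the exponent can then be improved, even for stable systems with one noise and one input (Theorem~\ref{thm:lower}). The start $X_0=0$ also matters. For a general $Z\succeq0$, one bit of $\D^{2^k}(Z)$ is already NP-hard to compute (Theorem~\ref{thm:start}).

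The square root comes from a trade-off. The sequence $X_t$ is monotone, which forces it to slow down. A stretch of relative length $2^{-a}$, however many steps it contains, can be crossed by doubling a Taylor polynomial of degree about $p/a$. The cost is roughly $2^an^{O(p/a)}$, and we optimize over $a$. Conversely, $X_t$ can hide small oscillations, and the digits of $H_k$ count the resonances among their frequencies.

Several tools are borrowed. Writing composition as a matrix product is due to Carleman \cite{carleman}. Fast iteration of power series was studied in \cite{BT}, and the closest precedent we know for our jumps is Braverman's computation of long orbits near a parabolic point in one complex variable \cite{braverman}. Thompson's metric is a known tool for stochastic Riccati equations \cite{GQ}, as are implicit Euler steps for nonexpansive dynamics \cite{CL}. The lower bounds use Kung's degree argument \cite{kung}, Plaisted's encoding of sums by products of cosines \cite{plaisted}, a grouping of variables as in \cite{PW}, and the encoding of assignments by residues from \cite{SM}.

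After the preliminaries below, Section~\ref{sec:sdare} treats SDAREs, Section~\ref{sec:scare} transfers the two main theorems to SCAREs, and Section~\ref{sec:conclusion} lists what remains open.

\subsection{Notations}

We write $\|\cdot\|$ for the spectral norm, $\preceq$ for the semi-definite order, $e_i$ for the unit vectors, and $\log$ for $\log_2$. For $X,Y\succ0$ and a complex matrix $\Delta$, put
\[
\|\Delta\|_Y=\|Y^{-1/2}\Delta Y^{-1/2}\|,\qquad d(X,Y)=\min\{\delta\ge0:\ \ee^{-\delta}Y\preceq X\preceq\ee^{\delta}Y\}.
\]
The function $d$ is Thompson's metric. A \emph{$p$-bit approximation} of $X\succeq0$ is a rational symmetric $\wtd X$ with
\[
(1-2^{-p})X\preceq\wtd X\preceq(1+2^{-p})X.
\]
The left semi-tensor product $M\ltimes M'$ is $(M\otimes I)M'$ or $M(M'\otimes I)$, with the identity matrix that makes the sizes agree. For an $n\times n$ matrix $X$ we abbreviate $\what X=X\otimes I_r$.

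\subsection{Model of computation}

Except in Theorem~\ref{thm:exact}, time means bit operations. The input size $\sigma$ is the total length of the rational coefficients, stored as dense matrices. We use three known facts.
\begin{enumerate}[(F1)]
\item A linear function can be maximized over a convex body, with objective and feasibility errors at most $2^{-q}$, given a membership test, an inscribed ball and a circumscribed ball. The time is polynomial in $q$ and the size of these data \cite[Section~4.3]{GLS}.
\item Counting the subsets of given positive integers $c_1,\dots,c_v$ with a given sum $c_0$ is $\shP$-hard.
\item Under the exponential time hypothesis (ETH), there is $c_*>0$ such that the existence of such a subset cannot be decided in time $O(2^{c_*v})$, even if all $c_i<4^v$.
\end{enumerate}
ETH states that, for some $c>0$, 3-SAT with $v$ variables cannot be decided in time $O(2^{cv})$. The standard reduction from 3-SAT to subset sum \cite[Section~34.5.5]{CLRS} preserves the number of solutions. It gives (F2) by \cite{valiant}, and (F3) by the sparsification lemma \cite{IPZ}.

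\section{SDARE}\label{sec:sdare}

Consider \eqref{eq:sdare} with $A_i\in\mathbb R^{n\times n}$ and $B_i\in\mathbb R^{n\times m}$. We always assume
\[
Q\succeq0,\qquad R\succ0.
\]
A cross term in a semi-definite cost can be removed by the usual rational substitution, so we omit it.

The system is \emph{mean-square stable} if $\sum_iA_i^{\T}PA_i\prec P$ for some $P\succ0$. It is \emph{stabilizable} if it becomes so when every $A_i$ is replaced by $A_i+B_iF$ for some $F$. It is \emph{detectable} if it becomes so when $A_0$ is replaced by $A_0+FQ^{1/2}$ for some $F$. The last two properties are the standing assumptions of \cite{GL}, and they imply that $X_t$ increases to the stabilizing solution $X_\star$. Our algorithm needs neither, while all our hard instances have both.

Put $A=\sum_iA_i\otimes e_{i+1}$ and $B=\sum_iB_i\otimes e_{i+1}$ with $e_{i+1}\in\mathbb R^r$, and let $G=BR^{-1}B^{\T}$. Then
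\[
\D(X)=Q+A^{\T}\what X(I+G\what X)^{-1}A.
\]
The doubling iteration starts from $E_0=A$, $G_0=G$, $H_0=Q$ and reads
\begin{align*}
E_{k+1}&=E_k\ltimes(I+G_k\ltimes H_k)^{-1}\ltimes E_k,\\
G_{k+1}&=G_k\otimes I_{r^{2^k}}+E_k\ltimes(I+G_k\ltimes H_k)^{-1}\ltimes G_k\ltimes E_k^{\T},\\
H_{k+1}&=H_k+E_k^{\T}\ltimes H_k\ltimes(I+G_k\ltimes H_k)^{-1}\ltimes E_k.
\end{align*}
All we need from it is the identity $H_k=X_{2^k}$ \cite[Lemma~2.2]{GL}.

For $X\succeq0$ we have
\[
x^{\T}\D(X)x=x^{\T}Qx+\min_u\big[(Ax+Bu)^{\T}\what X(Ax+Bu)+u^{\T}Ru\big].
\]
Hence $\D$ is concave on the positive semi-definite cone, and
\begin{equation}\label{eq:sub}
0\preceq X\preceq cY,\quad c\ge1\quad\Longrightarrow\quad\D(X)\preceq c\,\D(Y).
\end{equation}
In particular, $X_t\preceq X_{t+1}$, and $\D$ does not expand $d$.

For $Y\succeq0$ write $A_Y=(I+G\what Y)^{-1}A$ and $G_Y=(I+G\what Y)^{-1}G$. If $Z=Y+\Delta$, then $I+G\what Z=(I+G\what Y)(I+G_Y\what\Delta)$. Whenever this matrix is nonsingular,
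\begin{equation}\label{eq:diff}
\D(Z)-\D(Y)=A_Y^{\T}\what\Delta(I+G\what Z)^{-1}A=A_Y^{\T}\what\Delta(I+G_Y\what\Delta)^{-1}A_Y.
\end{equation}

\subsection{Exact iterates}

We first check that no reformulation can make exact doubling cheap.

\begin{theorem}[Cost of exact doubling]\label{thm:exact}
Let $n=m=1$, $r=2$, $A_0=A_1=\frac12$, $B_0=R=1$, $B_1=0$ and $Q=h>0$. Every program that computes $H_k$ from $h$ and constants by the four arithmetic operations uses at least $2^k-1$ operations.
\end{theorem}
\begin{proof}
Here $X_{t+1}=h+f(X_t)$, where $f(x)=\frac x4+\frac{x}{4(1+x)}$ has degree $2$. The degree of a rational function of $h$ is its number of poles on the Riemann sphere, counted with multiplicity. By induction, $X_t$ and $f(X_t)$ are asymptotic to positive multiples of $h$ at infinity for $t\ge1$. So adding $h$ changes the order of no pole, and $\deg X_t=2^{t-1}$. One operation at most doubles the largest degree computed so far.
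\end{proof}

\subsection{Truncated doubling and the upper bound}

The coefficients are rational from now on. The first lemma disposes of the early iterates, which may be singular.

\begin{lemma}\label{lm:start}
\begin{enumerate}
\item For $t\le4n$, the nonzero eigenvalues of $X_t$ lie between $2^{-\poly(\sigma)}$ and $2^{\poly(\sigma)}$, and a $p$-bit approximation of $X_t$ can be computed in time $\poly(\sigma,p)$.
\item In polynomial time one can find a rational $S$ of full row rank $n'$ and a rational SDARE of order $n'$ whose iterates satisfy $X_t=S^{\T}X'_tS$ and $X'_{n'}\succ0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $O_0=0$ and $O_{t+1}=Q+A^{\T}\what O_tA$. For $X\succeq0$, the matrix $\what X(I+G\what X)^{-1}$ lies between $\what X/(1+\|G\|\|X\|)$ and $\what X$. Therefore
\[
(1+\|G\|\|O_t\|)^{-t}O_t\preceq X_t\preceq O_t,\qquad\|(I+G\what X)^{-1}\|\le1+\|G\|\|X\|.
\]
For $t\le4n$ the matrix $O_t$ has polynomial bit size, which gives the eigenvalue bounds. By \eqref{eq:diff}, $\D$ has Lipschitz constant $2^{\poly(\sigma)}$ on $\{X\succeq0:\|X\|\le\|O_{4n}\|+1\}$. So $t$ steps, each rounded upwards in the order $\preceq$, give $X_t$ with any polynomial absolute precision. Multiplying on both sides by the orthogonal projector onto the range of $O_t$ yields a $p$-bit approximation.

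The kernel of $O_{t+1}$ is determined by that of $O_t$, so these decreasing subspaces are constant from $t=n$ on. Choose $S$ with $\ker S=\ker O_n$. Then $Q=S^{\T}Q'S$ and $SA_i=A'_iS$ for suitable $Q'\succeq0$ and $A_i'$. With $B'_i=SB_i$ and the same $R$, \eqref{eq:sdare} gives $\D(S^{\T}X'S)=S^{\T}\D'(X')S$. We have $X'_n\succ0$, and the kernels of the $X'_t$ are constant from $t=n'$ on.
\end{proof}

The congruence by $S$ preserves $p$-bit approximations, and $\|X'_t\|\le2^{\poly(\sigma)}\|X_t\|$. So in this subsection we may assume $X_n\succ0$. By \eqref{eq:sub}, $\D$ then maps positive definite matrices to positive definite ones.

Next we show that the iteration slows down.

\begin{lemma}\label{lm:slow}
If $2^{j-1}\ge n$ and $t\ge2^j$, then $d(X_t,X_{t+1})\le2^{1-j}\ln(\det H_j/\det H_{j-1})$.
\end{lemma}
\begin{proof}
The numbers $d(X_i,X_{i+1})$, $i\ge n$, are nonincreasing by \eqref{eq:sub}. All eigenvalues of $X_i^{-1}X_{i+1}$ are at least $1$, so $d(X_i,X_{i+1})\le\ln\det(X_i^{-1}X_{i+1})$. Sum over $2^{j-1}\le i<2^j$.
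\end{proof}

Taylor expansion requires an estimate for complex perturbations. It will be applied exponentially often, so it must not lose a constant factor.

\begin{lemma}\label{lm:complex}
Let $Y\succ0$ and $\Delta\in\mathbb C^{n\times n}$ with $\|\Delta\|_Y\le1$. Then $\D(Y+\Delta)$ is defined, and
\[
\|\D(Y+\Delta)-\D(Y)\|_Y\le\|\D(Y)\|_Y\,\|\Delta\|_Y.
\]
\end{lemma}
\begin{proof}
Put $\Gamma=\what Y^{1/2}G_Y\what Y^{1/2}$. Then $I-\Gamma=(I+\what Y^{1/2}G\what Y^{1/2})^{-1}$, so $0\preceq\Gamma\prec I$. Put also
\[
E=\what Y^{-1/2}\what\Delta\what Y^{-1/2},\qquad F=(I-\Gamma)^{1/2}\what Y^{1/2}A.
\]
We have $\|E\|=\|\Delta\|_Y\le1$ and $F^{\T}F=\D(Y)-Q\preceq\D(Y)$. Thus $I+\Gamma E$ is nonsingular, and \eqref{eq:diff} becomes
\[
\D(Y+\Delta)-\D(Y)=F^{\T}\Psi F,\qquad\Psi=(I-\Gamma)^{1/2}E(I+\Gamma E)^{-1}(I-\Gamma)^{1/2}.
\]
It remains to show $\|\Psi\|\le\|E\|$. Given $x$, let $u=(I+\Gamma E)^{-1}(I-\Gamma)^{1/2}x$ and $w=Eu$. Then
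\[
u=\begin{bmatrix}(I-\Gamma)^{1/2}&-\Gamma^{1/2}\end{bmatrix}\begin{bmatrix}x\\ \Gamma^{1/2}w\end{bmatrix}.
\]
The first factor has orthonormal rows, so $\|w\|^2\le\|E\|^2(\|x\|^2+\|\Gamma^{1/2}w\|^2)$. Hence
\[
\|\Psi x\|^2=\|w\|^2-\|\Gamma^{1/2}w\|^2\le\|E\|^2\|x\|^2.\qedhere
\]
\end{proof}

A computed matrix $X$ is close to a slowly moving iterate, but it need not move slowly itself, because its error can be far larger than $2^{-k}$. We therefore expand around a different matrix $Y$, found by one implicit Euler step. The next two lemmas share the following hypothesis.
\begin{enumerate}[(H)]
\item[(H)] We are given a rational $X\succ0$, a power of two $s\ge1$, and $\eta=2^{-a}$ with an integer $a\ge6$. There exists $\bar X\succ0$, which need not be known, such that
\[
d(X,\bar X)\le\eta,\qquad\bar X\preceq\D(\bar X)\preceq\ee^{\eta/s}\bar X.
\]
\end{enumerate}
Let $\sigma'$ be the sum of $\sigma$, $a$, $\log s$ and the bit size of $X$.

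\begin{lemma}\label{lm:centre}
Under \textup{(H)}, one can compute in time $\poly(\sigma')$ a rational $Y\succ0$ with
\[
\|X-Y\|_Y\le5\eta,\qquad\|\D(Y)-Y\|_Y\le5\eta/s.
\]
\end{lemma}
\begin{proof}
Let $\mathscr J(Y)=(X+s\D(Y))/(1+s)$. By \eqref{eq:sub}, $\mathscr J(\ee^{-\eta}\bar X)\succeq\ee^{-\eta}\bar X$. For $c=\ee^{3\eta}$,
\[
X+s\big(\D(c\bar X)-c\bar X\big)\preceq\big(\ee^{\eta}+c(\ee^{\eta}-1)\big)\bar X\preceq c\bar X,
\]
because $s(\ee^{\eta/s}-1)\le\ee^\eta-1$ and $\ee^{-2\eta}+\ee^{\eta}\le2$. This says $\mathscr J(c\bar X)\preceq c\bar X$. Monotone iteration gives a fixed point $Y_*$ of $\mathscr J$ between $\ee^{-\eta}\bar X$ and $c\bar X$. Thus $\ee^{-4\eta}Y_*\preceq X\preceq\ee^{2\eta}Y_*$, and
\[
s\|\D(Y_*)-Y_*\|_{Y_*}=\|X-Y_*\|_{Y_*}\le4\eta.
\]
Suppose $d(Y,Y_*)\le\delta:=\eta/(3s)$. Then $d(\D(Y),\D(Y_*))\le\delta$ as well. Replacing $Y_*$ by $Y$ therefore increases each of the two norms by at most $(\ee^{2\delta}-1)(1+4\eta)\le3\delta$. So any such $Y$ will do.

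To find one, consider the closed convex set $\mathcal K=\{Z\succeq0:Z\preceq\mathscr J(Z)\}$. Its greatest element is $Y_*$. Indeed, let $Z\in\mathcal K$, and let $\lambda$ be minimal with $Z\preceq\lambda Y_*$. If $\lambda>1$, then \eqref{eq:sub} gives
\[
Z\preceq\mathscr J(Z)\preceq\lambda Y_*-\tfrac{\lambda-1}{1+s}X\prec\lambda Y_*,
\]
which contradicts minimality. Consequently
\[
\{Z:0\preceq Z\preceq X/(1+s)\}\subset\mathcal K\subset\{Z:0\preceq Z\preceq2X\},
\]
and this provides the two balls in (F1). Membership of a rational matrix in $\mathcal K$ is decidable in polynomial time. Finally, $\|Y_*-Z\|\le\tr Y_*-\tr Z$ on $\mathcal K$. So maximizing the trace by (F1) approximates $Y_*$ to any polynomial number of bits.
\end{proof}

Now we can jump over $s$ steps with $\log s$ squarings of a matrix whose order does not depend on $s$.

\begin{lemma}\label{lm:jump}
Assume \textup{(H)}, let $N\ge1$, and put $D=\binom{n^2+1+N}{N}$. In time $\poly(\sigma',D)$ one can compute a dyadic matrix $X^+\succ0$, with $O(aN+\log(2+n\|X^{-1}\|))$ bits after the binary point, such that
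\[
d(X^+,\D^s(X))\le(16\eta)^N.
\]
With an oracle for $\shP$, time $\poly(\sigma',N)$ suffices.
\end{lemma}
\begin{proof}
Take $Y$ from Lemma~\ref{lm:centre}, put $U=\D(Y)-Y$, and define a map of $n^2+1$ complex variables by
\[
\Phi(\tau,\Delta)=\big(\tau,\ \tau U+\D(Y+\Delta)-\D(Y)\big).
\]
Write $\Phi^i(\tau,\Delta)=(\tau,\Delta_i)$. The origin is a fixed point of $\Phi$, while for $\tau=1$ we have $Y+\Delta_i=\D^i(Y+\Delta)$.

First we bound the truncation error. Let $w=5\eta/s$, so that $\|\D(Y)\|_Y\le1+w$. As long as $\|\Delta_i\|_Y\le1$, Lemma~\ref{lm:complex} gives $\|\Delta_{i+1}\|_Y\le(1+w)\|\Delta_i\|_Y+|\tau|w$. By induction, on the set $\|\Delta\|_Y+5\eta|\tau|\le\frac58$ the iterates $\Phi^i$ with $i\le s$ are holomorphic, and
\begin{equation}\label{eq:orbit}
\|\Delta_i\|_Y\le(1+w)^i\big(\|\Delta\|_Y+i|\tau|w\big)\le\ee^{5\eta}\big(\|\Delta\|_Y+5\eta|\tau|\big)<1.
\end{equation}
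The point $(\tau,\tau(X-Y))$ lies in this set when $|\tau|\le1/(16\eta)$. Along this line write $\Delta_s=\sum_{q\ge1}C_q\tau^q$. Cauchy's estimate gives $\|C_q\|_Y\le(16\eta)^q$. Since $16\eta\le\frac14$,
\[
\Big\|\D^s(X)-Y-\sum_{q\le N}C_q\Big\|_Y\le\tfrac13(16\eta)^N.
\]
Also $\D^s(X)\succeq\frac45Y$, by \eqref{eq:orbit} at $\tau=1$. Hence any symmetric $X^+$ within $\frac16(16\eta)^N$ of $Y+\sum_{q\le N}C_q$ in the norm $\|\cdot\|_Y$ has relative error at most $\frac58(16\eta)^N$. This implies the required bound on $d$, and the stated number of bits suffices.

Next we compute the sum. As $\Phi(0)=0$, the substitution $f\mapsto f\circ\Phi$ acts linearly on power series modulo terms of degree greater than $N$. Let $M$ be its $D\times D$ matrix in the monomial basis. By \eqref{eq:diff}, the second component of $\Phi$ is
\begin{equation}\label{eq:series}
\tau U+\sum_{q\ge1}A_Y^{\T}\what\Delta(-G_Y\what\Delta)^{q-1}A_Y,
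\end{equation}
so $M$ can be formed exactly in time $\poly(\sigma',D)$. The power $M^i$ represents substitution of $\Phi^i$, with no further truncation error. Thus $M^s$ contains the Taylor polynomial of $\Delta_s$ of degree $N$, whose value at $(1,X-Y)$ is $\sum_{q\le N}C_q$.

We obtain $M^s$ by $\log s$ rounded squarings. The bound \eqref{eq:orbit} holds on the polydisc where $|\tau|\le1$ and all entries of $\Delta$ have modulus at most $1/(2n\|Y^{-1}\|)$. Cauchy's estimate there gives
\[
\|M^i\|\le\Lambda:=D\,(1+\|Y\|)^N(1+2n\|Y^{-1}\|)^N,\qquad i\le s.
\]
Squaring multiplies an error smaller than $1$ by at most $3\Lambda$. So $O(\log(2s)\log\Lambda)$ guard bits suffice, and the time bound follows.

Finally, suppose that the oracle is available. Let $\Phi_1$ be the linear part of $\Phi$, and let $\Phi_q$, $q\ge2$, be the $q$-linear maps read off from \eqref{eq:series}. The orbit $z_i$ of $z_0=(\tau,\tau(X-Y))$ satisfies
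\[
z_i=\Phi_1^iz_0+\sum_{h<i}\sum_{q\ge2}\Phi_1^{\,i-1-h}\Phi_q(z_h,\dots,z_h).
\]
Substitute this identity into itself. The part of $z_s$ of degree at most $N$ in $\tau$ becomes a sum over plane trees with at most $N$ leaves, in which every inner vertex has at least two children and carries a time $h<s$. Each term has a description of polynomial length and involves $O(N)$ of the maps $\Phi_q$ and $\Phi_1^i$, $i\le s$. These powers are bounded by the estimate above with $N=1$. So rounded binary powering evaluates a term to any polynomial number of bits in polynomial time. After scaling, we need a sum of exponentially many polynomial-time computable integers, and such a sum is a difference of two $\shP$ functions.
\end{proof}

Chaining the jumps gives the first main result. Write
\[
\nu=\sigma+k+\log(2+\|H_k\|).
\]
The last term accounts for the length of the integer parts of the output. For a stabilizable and detectable system it is at most $\log(2+\|X_\star\|)$.

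\begin{theorem}[Upper bound for SDAREs]\label{thm:upper}
Given a rational SDARE with $Q\succeq0$ and $R\succ0$, and integers $k,p\ge1$, a $p$-bit approximation of $H_k$ can be computed deterministically
\begin{enumerate}
\item in time $\poly(\nu)\cdot2^{O(\sqrt{p\log(n+1)})}$;
\item in time $(\nu+p)^{O(n^2)}$, which is polynomial for fixed $n$;
\item in time $\poly(\nu,p)$ with an oracle for $\shP$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\ell=\lceil\log(n+1)\rceil+5$. We may assume $p\ge\ell$, since raising $p$ to $\ell$ preserves all three bounds. Fix an integer $a$ with $6\le a\le p$, and put $\eta=2^{-a}$ and $\varepsilon=2^{-p-1}/k$.

Let $j_0$ be the least integer with $2^{j_0-1}\ge n$. Lemma~\ref{lm:start} settles the case $k\le j_0$. Otherwise it gives $\wtd H_{j_0-1}$ and $\wtd H_{j_0}$ within distance $\varepsilon$ of $H_{j_0-1}$ and $H_{j_0}$. We construct $\wtd H_j$ with $d(\wtd H_j,H_j)\le j\varepsilon$ for $j_0\le j\le k$. Then $\wtd H_k$ is a $p$-bit approximation.

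Suppose $\wtd H_j$ is known and $j<k$. Let $L$ be the least power of two with
\[
L\ge2n+\log\max\{1,\det\wtd H_j/\det\wtd H_{j-1}\},
\]
and put $K=2L/\eta$. Then $L\ge\ln(\det H_j/\det H_{j-1})$, and $L\le\poly(\nu)$ by Lemma~\ref{lm:start}. We advance by $2^j$ steps as follows.
\begin{itemize}
\item If $2^j\le K$, take $2^j$ ordinary steps, each rounded with error at most $\varepsilon/K$ in the metric $d$.
\item If $2^j>K$, take $K$ jumps of length $s=2^j/K$ by Lemma~\ref{lm:jump}, with $N=\lceil\log(K/\varepsilon)/(a-4)\rceil$.
\end{itemize}
Each move has error at most $\varepsilon/K$, and the errors at most add up because $\D$ does not expand $d$. So the current matrix always stays within $k\varepsilon\le\eta$ of the true iterate $X_t$. In the second case, Lemma~\ref{lm:slow} gives $d(X_t,X_{t+1})\le2^{1-j}L=\eta/s$. Hence (H) holds at every jump with $\bar X=X_t$. The last matrix is $\wtd H_{j+1}$.

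All these matrices lie between $\frac12X_n$ and $2H_k$. They are rounded after every move, so their bit sizes remain $\poly(\nu,p)$. Moreover $N=O((p+\log\nu)/a)$. The total time is therefore
\[
\poly(\nu,p)\cdot2^a\cdot D^{O(1)},\qquad D\le\min\big\{(n^2+2)^N,\ (N+1)^{n^2+1}\big\}.
\]
For item~1, choose $a=\lceil\sqrt{p\ell}\,\rceil$. Then $\ell\le a\le p$, and $\log D=O(N\ell)=O(\sqrt{p\ell}+\log\nu)$. For item~2, choose $a=6$ and use the second bound on $D$. For item~3, choose $a=6$ and use the oracle version of Lemma~\ref{lm:jump}.
\end{proof}

\subsection{Resonances and the lower bound}

We now build equations whose doubling iterates count additive relations. Call a rational SDARE \emph{simple} if $r=2$, $m=1$, $B_1=0$, $Q\succ0$ has condition number at most $3$, and the system is mean-square stable.

\begin{lemma}\label{lm:count}
Let integers $a_1,\dots,a_J$, $k\ge1$ and $1\le N\le J$ be given. In time polynomial in their bit size and $k$, one can construct $N+1$ simple SDAREs of order $n=2J+1$, with $\log\|H_k\|=O(k+\log n)$, and an integer
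\[
p=O(Nk+N^2\log n),
\]
with the following property. From $p$-bit approximations of their iterates $H_k$, one can compute in polynomial time the number of pairs $(j,\epsilon)\in\{1,\dots,J\}^N\times\{\pm1\}^N$ such that
\begin{equation}\label{eq:relation}
\epsilon_1a_{j_1}+\dots+\epsilon_Na_{j_N}\equiv0\pmod{2^k}.
\end{equation}
\end{lemma}
\begin{proof}
Put $T=2^k$ and $b^{-1}=64N^2JT(4J)^N$. Let $V$ be block diagonal, made of the plane rotations through $\pi a_j/T$ for $j=1,\dots,J$, followed by the scalar $1$. Let
\[
\xi=e_1+e_3+\dots+e_{2J-1},\qquad S=\diag(0,4,0,4,\dots,0,4,0).
\]
For $\alpha=0,\dots,N$ take
\begin{equation}\label{eq:gadget}
A_0=\xi e_n^{\T},\quad B_0=\xi,\quad A_1=V,\quad B_1=0,\quad R=b^{-1},\quad Q=Q_\alpha:=8NI+\alpha(V^{\T}SV-S).
\end{equation}
Then $4NI\preceq Q_\alpha\preceq12NI$, and
\begin{equation}\label{eq:gadgetmap}
\D(X)=Q_\alpha+V^{\T}XV+\phi(\xi^{\T}X\xi)\,e_ne_n^{\T},\qquad\phi(x)=\frac{x}{1+bx}.
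\end{equation}
We first analyze these data, and then perturb them to be rational and stable.

With $x_t(\alpha)=\xi^{\T}X_t\xi$, induction gives
\[
X_t=8NtI+\alpha\big((V^t)^{\T}SV^t-S\big)+\sum_{h<t}\phi(x_h(\alpha))\,e_ne_n^{\T}.
\]
Since $\xi^{\T}e_n=0$ and $S\xi=0$, it follows that $x_t(\alpha)=8NJt+\alpha g(t)$, where
\[
g(t)=\sum_j4\sin^2\frac{\pi a_jt}{T}=2J-\sum_j(\zeta^{a_jt}+\zeta^{-a_jt}),\qquad\zeta=\ee^{2\pi\mathrm i/T}.
\]
For $t<T$ we have $0\le g(t)\le4J$ and $0\le x_t(\alpha)\le8NJT$. The last diagonal entry of $H_k$ is
\[
y(\alpha)=8NT+\sum_{t<T}\phi\big(8NJt+\alpha g(t)\big)\le16NJT^2.
\]

By orthogonality of characters, the moments $\mu_i=T^{-1}\sum_{t<T}g(t)^i$ are integers, and the number of solutions of \eqref{eq:relation} is
\[
T^{-1}\sum_{t<T}(2J-g(t))^N=\sum_{i=0}^N\binom Ni(-1)^i(2J)^{N-i}\mu_i.
\]
So it suffices to recover $\mu_1,\dots,\mu_N$. Write $\phi(x)=b^{-1}(1-(1+bx)^{-1})$ and use the partial fraction identity
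\[
\sum_{\alpha=0}^i\binom i\alpha\frac{(-1)^\alpha}{u+\alpha w}=\frac{i!\,w^i}{\prod_{\alpha=0}^i(u+\alpha w)}.
\]
For $1\le i\le N$ this gives
\begin{equation}\label{eq:moment}
\frac{-1}{i!\,b^{i-1}T}\sum_{\alpha=0}^i\binom i\alpha(-1)^\alpha y(\alpha)=\frac1T\sum_{t<T}\frac{g(t)^i}{\prod_{\alpha=0}^i(1+bx_t(\alpha))}.
\end{equation}
The right-hand side differs from $\mu_i$ by at most $(4J)^N(N+1)\cdot8NJTb\le\frac14$. An error of $b^N$ in each $y(\alpha)$ changes the left-hand side by at most $2b<\frac14$. Hence such approximate values determine each $\mu_i$ by rounding.

Now put $\delta=b^{N+3}$. Replace $V$ everywhere in \eqref{eq:gadget} by a rational $\wtd V$ with the same block pattern, $\|\wtd V\|<1$ and $\|\wtd V-V\|\le\delta$. It is obtained by rounding $(1-\delta/2)V$. The bounds on $Q_\alpha$ remain valid. For $P=\diag(I_{2J},c)$ with $c$ large,
\begin{equation}\label{eq:lyap}
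\wtd V^{\T}P\wtd V+(\xi^{\T}P\xi)\,e_ne_n^{\T}\prec P,
\end{equation}
so the new equations are simple. Their iterates are
\[
\wtd X_t=8N\sum_{h<t}(\wtd V^h)^{\T}\wtd V^h+\alpha\big((\wtd V^t)^{\T}S\wtd V^t-S\big)+\sum_{h<t}\wtd V_{nn}^{\,2(t-1-h)}\phi(\xi^{\T}\wtd X_h\xi)\,e_ne_n^{\T}.
\]
For $h\le T$ we have $\|\wtd V^h-V^h\|\le T\delta$, so $x_t(\alpha)$ changes by at most $24NJT^2\delta$. As $\phi$ is $1$-Lipschitz on $[0,\infty)$, the entry $y(\alpha)$ changes by at most
\[
24NJT^3\delta+2T\delta\,y(\alpha)\le56NJT^3\delta\le b^N/2.
\]
Finally, $\|\wtd X_T\|\le20NJT^2\le b^{-2}/2$. So $p=\lceil(N+2)\log b^{-1}\rceil$ bits determine every $y(\alpha)$ within $b^N$, and this $p$ has the stated order.
\end{proof}

\begin{theorem}[Lower bound for SDAREs]\label{thm:lower}
Consider the problem of computing a $p$-bit approximation of $H_k$, either for all rational SDAREs with $Q\succeq0$ and $R\succ0$, or only for simple ones.
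\begin{enumerate}
\item It can be solved in time $\poly(\nu,p)$ if and only if $\mathrm{FP}=\shP$, that is, if and only if every $\shP$ function is computable in polynomial time.
\item Under ETH, there is $c>0$ such that it cannot be solved in time $\poly(\nu,p)\cdot2^{c\sqrt{p\log(n+1)}}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a subset sum instance $c_0,c_1,\dots,c_v$ and an odd $N\ge3$. Put $\beta=N+1$ and $\Sigma=1+\sum_{i=0}^vc_i$. Divide $\{1,\dots,v\}$ into $N$ groups, possibly empty, of size at most $\lceil v/N\rceil$. For every subset $\mathcal I$ of the $i$-th group, with sum $c(\mathcal I)$, list the integer
\[
\beta^{i-1}+\beta^{N-1}c(\mathcal I)\quad\text{if }i<N,\qquad\quad-\sum_{h=1}^{N-1}\beta^{h-1}+\beta^{N-1}\big(c(\mathcal I)-c_0\big)\quad\text{if }i=N.
\]
This gives a list $a_1,\dots,a_J$ with $N\le J\le N2^{\lceil v/N\rceil}$ and $|a_j|\le\beta^{N-1}\Sigma$. With $k=\lceil\log(\beta^N\Sigma)\rceil$, the congruence \eqref{eq:relation} is an equality of integers.

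Consider a solution, and let $\kappa_i$ be the sum of the signs of its terms from group $i$. Then
\[
\sum_{i<N}(\kappa_i-\kappa_N)\beta^{i-1}\equiv0\pmod{\beta^{N-1}},\qquad|\kappa_i-\kappa_N|\le N<\beta.
\]
Hence all $\kappa_i$ are equal. Their sum is odd and $\sum_i|\kappa_i|\le N$, so their common value is $\pm1$. Thus a solution takes one term from each group, all with the same sign, and the chosen subsets have total sum $c_0$. The converse is clear. So \eqref{eq:relation} has exactly $2\,N!$ times as many solutions as the subset sum instance.

For item~1, take the least odd $N\ge\max\{3,v\}$. Then $J\le2N$, and Lemma~\ref{lm:count} is a polynomial-time reduction from the problem in (F2). The other implication is item~3 of Theorem~\ref{thm:upper}.

For item~2, take an instance as in (F3) and the least odd $N\ge\max\{3,v/\log v\}$. Then $N\log N=O(v)$, and therefore
\[
k=O(v),\qquad\log n=O(v/N),\qquad p=O(Nv),\qquad\nu=\poly(v).
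\]
So $\sqrt{p\log(n+1)}\le Cv$ with an absolute constant $C$. An algorithm with the stated running time would decide the instance in time $\poly(v)\,2^{cCv}$. This contradicts (F3) if $c<c_*/C$.
\end{proof}

For the hard equations \eqref{eq:gadgetmap}, the limit $X_\star$ is rational and easy to find: a Stein equation gives its leading block, and one linear equation gives its last entry. The difficulty lies entirely in the approximants. For $r=1$ no such difficulty appears in the operation count, since the doubling iteration keeps its size.

The algorithm used the start $X_0=0$ to make the orbit monotone. Some such restriction is necessary unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}[General initial matrices]\label{thm:start}
Given a rational SDARE, a rational $Z\succeq0$, and $k$ in unary, it is NP-hard to compute a $1$-bit approximation of $\D^{2^k}(Z)$. This holds for stabilizable and detectable systems with $r=2$, $m=1$, $Q=I$, $R=1$, and with $\log\|\D^{2^k}(Z)\|$ polynomially bounded.
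\end{theorem}
\begin{proof}
Take a 3-SAT formula with $J$ clauses, and attach the first primes to its variables. Let an integer $t$ make a variable true when its prime divides $t$. Let $T=2^k$ be the least power of two that is at least the product of these primes. Then every assignment arises from some $0\le t<T$.

For each clause, take the cyclic shift on the residues modulo the product of its primes. Take also the diagonal $0$--$1$ matrix that marks the residues violating the clause, and the unit vector of the residue $0$. Let $\Pi$, $S$ and $\xi$ be the respective direct sums. Then $u(t)=(\Pi^t\xi)^{\T}S\,\Pi^t\xi$ is the number of clauses violated by $t$. Add one last coordinate, put $\lambda=1-1/(4T)$ and $K=12(J+2)T^2$, and set
\[
A_0=e_ne_n^{\T},\quad B_0=\begin{bmatrix}\xi\\1\end{bmatrix},\quad A_1=\diag(\lambda\Pi,0),\quad B_1=0,\quad Z=K\diag(S,1).
\]
The feedback $-e_n^{\T}$ is stabilizing, as $P=\diag(I,J+1)$ shows. The system is detectable because $Q=I$ and $\|A_1\|<1$.

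The iterates have the form $\D^t(Z)=\diag(Z_t,y_t)$ and norm at most $K+t$. They satisfy
\[
x_t:=\xi^{\T}Z_t\xi=J\sum_{h<t}\lambda^{2h}+K\lambda^{2t}u(t),\qquad y_{t+1}=1+\Big(\frac1{y_t}+\frac1{1+x_t}\Big)^{-1}.
\]
If the formula is satisfiable, then $x_t\le JT$ for some $t<T$, and so $y_T\le(J+2)T$. Otherwise $x_t\ge K/2$ for all $t<T$. Then $1/y_T\le(1+2T)/K$, and so $y_T\ge4(J+2)T$. A $1$-bit approximation separates the two cases.
\end{proof}

\section{SCARE}\label{sec:scare}

Consider the SCARE
\begin{equation}\label{eq:scare}
A_0^{\T}X+XA_0+\sum_{i=1}^{r-1}A_i^{\T}XA_i+Q-S_X\Big(R+\sum_{i=1}^{r-1}B_i^{\T}XB_i\Big)^{-1}S_X^{\T}=0,
\end{equation}
where $S_X=XB_0+\sum_{i=1}^{r-1}A_i^{\T}XB_i$, $Q\succeq0$ and $R\succ0$. The system is mean-square stable if $A_0^{\T}P+PA_0+\sum_{i\ge1}A_i^{\T}PA_i\prec0$ for some $P\succ0$.

Choose a shift $\gamma>0$ such that $A_\gamma=A_0-\gamma I$ is nonsingular. Put $F=R^{-1}B_0^{\T}A_\gamma^{-\T}Q$ and $W=A_\gamma+B_0F$. The doubling iteration for \eqref{eq:scare} in \cite[Section~3]{GL} is that of the SDARE with coefficients
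\begin{equation}\label{eq:cayley}
\begin{aligned}
A_0'&=I+2\gamma W^{-1},&A_i'&=\sqrt{2\gamma}\,(A_i+B_iF)W^{-1},&Q'&=2\gamma W^{-\T}QA_\gamma^{-1},\\
B_0'&=\sqrt{2\gamma}\,A_\gamma^{-1}B_0,\quad&B_i'&=A_iA_\gamma^{-1}B_0-B_i,&R'&=R+B_0^{\T}A_\gamma^{-\T}QA_\gamma^{-1}B_0,
\end{aligned}
\end{equation}
where $1\le i<r$. These are the formulae of \cite[Lemma~3.1]{GL}, written without factorizing the weights. That lemma also shows that $W$ is nonsingular and $Q'\succeq0$. We count $\gamma$ as part of the input.

\begin{theorem}[Upper and lower bounds for SCAREs]
For rational SCAREs with $Q\succeq0$ and $R\succ0$, and shifts as above with $\sqrt{2\gamma}$ rational, the conclusions of Theorems~\ref{thm:upper} and~\ref{thm:lower} hold for the doubling iterates $H_k$. The lower bounds hold already for mean-square stable systems with $r=2$, $m=1$, $Q\succ0$ and $\gamma=\frac12$.
\end{theorem}
\begin{proof}
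The coefficients \eqref{eq:cayley} are rational and computable in polynomial time, so Theorem~\ref{thm:upper} applies.

For the lower bounds, take $\wtd V$, $\xi$, $b$ and the perturbed $Q_\alpha$ from the proof of Lemma~\ref{lm:count}. Put $W=(\wtd V-I)^{-1}$ and
\[
A_0=\tfrac12I+W,\quad B_0=0,\quad A_1=\xi e_n^{\T}W,\quad B_1=-\xi,\quad Q=W^{\T}Q_\alpha W,\quad R=b^{-1}.
\]
For $\gamma=\frac12$ we have $F=0$ and $A_\gamma=W$. So \eqref{eq:cayley} returns the perturbed data \eqref{eq:gadget} with the indices $0$ and $1$ exchanged, which define the same map $\D$. Since $A_0+\frac12I=\wtd VW$ and $A_0-\frac12I=W$, the matrix $P$ in \eqref{eq:lyap} satisfies
\[
A_0^{\T}P+PA_0+A_1^{\T}PA_1=W^{\T}\big(\wtd V^{\T}P\wtd V+(\xi^{\T}P\xi)e_ne_n^{\T}-P\big)W\prec0.\qedhere
\]
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

For semi-definite weights and the start $X_0=0$, the main benefit of doubling survives the presence of noise: at a given accuracy, the cost is polynomial in the logarithm of the horizon and in the sizes of the input and the output. Noise moves the difficulty to the precision. Under ETH, $p$ bits cost an extra factor $2^{\Theta(\sqrt{p\log(n+1)})}$ in the worst case.

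The constants in the two exponents are not matched. We also make no claim that the algorithm is competitive in practice. It uses the ellipsoid method for a discounted SDARE in Lemma~\ref{lm:centre}, and it squares matrices of order $\binom{n^2+1+N}{N}$. Replacing the first by a standard Riccati solver and keeping $N$ small would be natural steps towards an implementation.

Our hard instances rely on many weakly damped oscillations. It would be interesting to know which spectral conditions on the closed-loop operators rule out such resonances and give a cost polynomial in both $n$ and $p$.

\begin{thebibliography}{99}\small
\bibitem{RZ} M.~Ait Rami and X.~Y. Zhou. Linear matrix inequalities, Riccati equations, and indefinite stochastic linear quadratic controls. \emph{IEEE Trans. Automat. Control}, 45:1131--1143, 2000.
\bibitem{anderson} B.~D.~O. Anderson. Second-order convergent algorithms for the steady-state Riccati equation. \emph{Internat. J. Control}, 28:295--306, 1978.
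\bibitem{BKNPS} N.~Balaji, S.~Kiefer, P.~Novotn\'y, G.~A. P\'erez, and M.~Shirmohammadi. On the complexity of value iteration. In \emph{Proc. ICALP}, 2019. arXiv:1807.04920.
\bibitem{braverman} M.~Braverman. Parabolic Julia sets are polynomial time computable. \emph{Nonlinearity}, 19:1383--1401, 2006.
\bibitem{BT} R.~P. Brent and J.~F. Traub. On the complexity of composition and generalized composition of power series. \emph{SIAM J. Comput.}, 9:54--66, 1980.
\bibitem{carleman} T.~Carleman. Application de la th\'eorie des \'equations int\'egrales lin\'eaires aux syst\`emes d'\'equations diff\'erentielles non lin\'eaires. \emph{Acta Math.}, 59:63--87, 1932.
\bibitem{CLRS} T.~H. Cormen, C.~E. Leiserson, R.~L. Rivest, and C.~Stein. \emph{Introduction to Algorithms}. MIT Press, third edition, 2009.
\bibitem{CL} M.~G. Crandall and T.~M. Liggett. Generation of semi-groups of nonlinear transformations on general Banach spaces. \emph{Amer. J. Math.}, 93:265--298, 1971.
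\bibitem{DH} T.~Damm and D.~Hinrichsen. Newton's method for a rational matrix equation occurring in stochastic control. \emph{Linear Algebra Appl.}, 332--334:81--109, 2001.
\bibitem{GQ} S.~Gaubert and Z.~Qu. The contraction rate in Thompson's part metric of order-preserving flows on a cone -- application to generalized Riccati equations. \emph{J. Differential Equations}, 256:2902--2948, 2014.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{GL} Z.-C. Guo and X.~Liang. Stochastic algebraic Riccati equations are almost as easy as deterministic ones theoretically. arXiv:2207.11220, 2022.
\bibitem{GL2} Z.-C. Guo and X.~Liang. An RADI-type method for stochastic continuous-time algebraic Riccati equations. arXiv:2403.02940, 2024.
\bibitem{HKLL} T.-M. Huang, Y.-C. Kuo, R.-C. Li, and W.-W. Lin. Numerical solutions for stochastic continuous-time algebraic Riccati equations. arXiv:2401.11774, 2024.
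\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.}, 63:512--530, 2001.
\bibitem{kung} H.~T. Kung. New algorithms and lower bounds for the parallel evaluation of certain rational expressions and recurrences. \emph{J. ACM}, 23:252--261, 1976.
\bibitem{PW} M.~P\u atra\c scu and R.~Williams. On the possibility of faster SAT algorithms. In \emph{Proc. SODA}, pages 1065--1075, 2010.
\bibitem{plaisted} D.~A. Plaisted. Some polynomial and integer divisibility problems are NP-hard. \emph{SIAM J. Comput.}, 7:458--464, 1978.
\bibitem{SM} L.~J. Stockmeyer and A.~R. Meyer. Word problems requiring exponential time. In \emph{Proc. STOC}, pages 1--9, 1973.
\bibitem{valiant} L.~G. Valiant. The complexity of enumeration and reliability problems. \emph{SIAM J. Comput.}, 8:410--421, 1979.
\end{thebibliography}

\end{document}
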